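\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[square,numbers,sort]{natbib}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\square$\end{trivlist}}

\newcommand\cost{\mathrm{COST}}
\newcommand\CC{\mathcal{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}

\begin{document}
\title{ARITHMETIC RESONANCES IN THE FAST MULTIPOLE METHOD FOR CANTOR SETS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We ask whether the cost of the fast multipole method (FMM) on the triple product of a generalized Cantor set is governed by the dimension $d\in(0,3)$ of the product, or also by the way it sits in the octree. Take the $N=8^k$ points of the $k$th generation, the unit root box, and fixed unit costs for the operators. We prove that the operation count, minimized over the depth and the subdividing threshold, is $N(\Psi(d,3k/d)+o(1))$, provided that $d$ is not one of $3/2,\,3/3,\,3/4,\ldots$ The function $\Psi$ is continuous, and periodic in its second argument. In the P2P+M2L model with all leaves on one level, the excluded dimensions are true exceptions. They all have the same cost, and it is smaller by a definite amount than the cost at nearby dimensions. In one example, an arbitrarily small enlargement of the root box multiplies the limiting optimal cost by more than $5.5$.

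We also count the occupied cells of the infinite set. For the unit root box, the mean constant in the law $N_l\asymp2^{dl}$ is continuous at every irrational $d$ and discontinuous at every rational $d$. The count is asymptotically independent of the position of an axis-parallel root box, for every size of that box, if and only if $2^{3/d}$ is not a Pisot number.

\section*{Key words}
Adaptive fast multipole method, Cantor set, octree, box counting, Pisot number

\section{Introduction}

Many computations in physics and statistics require the sums
\[
f(x_j)=\sum_{i=1}^N K(x_i,x_j)\,\sigma_i,\qquad j=1,\ldots,N,
\]
for a kernel $K$ and points $x_i\in\mathbb{R}^3$. The fast multipole method \cite{greengard87} and its adaptive versions \cite{carrier88,ying04} approximate these sums by sorting the points into an octree. After suitable modifications, they need $\mathcal{O}(N)$ operations for every distribution of points \cite{nabors94,aluru96,pd15}. The constant in front of $N$ is much less understood. It is known for uniform distributions \cite{gumerov03}, and it is usually measured otherwise.

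Pouransari and Darve \cite{pd15} proposed products of generalized Cantor sets as a benchmark, because the dimension $d$ of such a product can be varied continuously. They introduced a subdivision rule with two parameters, a maximum depth and a threshold. They also gave a heuristic model in which level $l$ has $2^{dl}$ occupied cells, each with $3^d$ neighbors and $6^d-3^d$ M2L partners. The model predicts an optimal cost proportional to $18^{d/2}N$.

The benchmark involves two hierarchies. The Cantor set contracts by the ratio $2^{-3/d}$, while the octree contracts by $1/2$. This suggests a question. \emph{Does the cost really follow the dimension continuously, or does it detect the arithmetic relation between the two hierarchies?} Earlier work on counts of this kind falls into three groups.
\begin{enumerate}
\item Renewal theory gives exact asymptotics for packing and covering numbers of self-similar sets \cite{lalley88,pokorny22}. These numbers are invariant under translation, so they do not see a fixed grid.
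\item The sizes of quadtrees have been modeled through the fractal dimension \cite{faloutsos96}, and computed on average over positions for rectangles \cite{faloutsos97}. Precise asymptotics with arithmetic dichotomies are known for digital trees when the data are generated in the base of the tree itself \cite{flajolet10}.
\item Allen, Chow and Yu \cite{acy23} estimate the number of dyadic rationals close to the middle-third Cantor set, using Fourier analysis and Stewart's theorem on digits in two bases \cite{stewart80}. This is the closest work to ours in method.
\end{enumerate}
We know of no earlier asymptotic formula for the cost of the FMM on this family of sets. We prove one here and identify its exceptions. Throughout, cost means an operation count with fixed unit costs, and root boxes are parallel to the axes.

In \S\ref{setup} we fix the algorithm and the point sets. In \S\ref{equi} we give conditions under which the small pieces of the Cantor set occupy equidistributed positions in their cells. That section adapts classical arguments of Salem and Stewart.

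In \S\ref{law} we prove the limit law (Theorem~\ref{thm:law}). It covers the full adaptive algorithm, with the U, V, W and X lists. For the unit root box it holds at every $d\in(0,3)$ which is not of the form $3/m$ with $m$ an integer.

In \S\ref{res} we turn to the P2P+M2L model with all leaves on one level, which is the setting of the heuristic in \cite{pd15}. For $d\le3\log2/\log3$ we prove a lower bound on the cost that is valid for every root box. In the unit box it is attained at each $d=3/m$, whereas the limit law stays strictly above it (Theorem~\ref{thm:res}). So the cost jumps at these dimensions, and it is not monotone in $d$. For instance, dimensions $1$ and $3/2$ have the same cost, and both are asymptotically cheaper than dimension $0.4$.

In \S\ref{super} we replace the three heuristic counts by asymptotic formulas. For the unit root box, the mean constant in the number of occupied cells is continuous exactly at the irrational dimensions (Theorem~\ref{thm:thomae}). We end by showing that the position of the root box can affect this number at leading order exactly when $2^{3/d}$ is a Pisot number (Theorem~\ref{thm:pisot}).

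\section{Adaptive Fast Multipole Method on Cantor sets}\label{setup}

Distances are taken in the maximum norm, and $\|x\|$ is the distance from $x\in\mathbb{R}$ to $\Z$. For $d\in(0,3)$ we write
\[
s=d/3,\qquad \theta=2^{3/d},\qquad b=1/\theta,\qquad \gamma=1-2b .
\]

\begin{definition} (point sets and clusters)
Let $\CC_k=\{(1-b)\sum_{0\le i<k}\epsilon_ib^i:\epsilon_i\in\{0,1\}\}$, and let $\CC$ be the set of the corresponding infinite sums. The particles are the $N=8^k$ points of $X_k=\CC_k^3$. For $0\le j\le k$, the \emph{clusters of generation $j$} are the sets $x+b^jX_{k-j}$ with $x\in X_j$.
\end{definition}

Thus $\CC$ is the generalized Cantor set with gap ratio $\gamma$, and $\CC^3$ has dimension $d$. The clusters of generation $j$ partition $X_k$. They have diameter $b^j-b^k$ and lie at least $\gamma b^{j-1}$ apart. Distinct particles are more than $b^k$ apart.

\begin{definition} (tree)
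A \emph{root box} is a cube $z+[0,\lambda)^3$ containing $[0,1)^3$. The \emph{unit box} has $\lambda=1$ and $z=0$. Repeated bisection gives half-open \emph{cells} of side $r_i=\lambda2^{-i}$ at level $i$. Two cells, possibly equal, are \emph{adjacent} if their closures meet. Given integers $l,t\ge0$, we subdivide a node if and only if its level is less than $l$ and it holds more than $t$ particles. Empty cells are discarded.
\end{definition}

This is the double-threshold rule of \cite{pd15}. The value $t=0$ puts all leaves on level $l$.

\begin{definition} (interactions and cost)
An ordered pair of nodes $(A,B)$ is
\begin{itemize}
\item a \emph{U-pair} if $A$ and $B$ are adjacent leaves;
\item a \emph{V-pair} if they have the same level and are not adjacent, but their parents are adjacent;
\item a \emph{W-pair} if $A$ is a leaf, $B$ is deeper than $A$, and $A$ is adjacent to the parent of $B$ but not to $B$.
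\end{itemize}
Let $|A|$ be the number of particles in $A$. Fix $\alpha,\beta>0$ and $\omega_1,\omega_2\ge0$, and set
\[
\cost(l,t)=\alpha\sum_{\text{U-pairs}}|A||B|+\beta\,\#\{\text{V-pairs}\}+\omega_1\sum_{\text{W-pairs}}|A|+\omega_2\,\#\{\text{nodes}\}.
\]
Fix also a nonempty set $\mathcal{T}$ of allowed thresholds. Then $\cost_{opt}$ is the minimum of $\cost(l,t)$ over $l\ge0$ and $t\in\mathcal{T}$. The \emph{basic model} is the case $\mathcal{T}=\{0\}$, $\omega_2=0$.
\end{definition}

The four terms account for P2P, for M2L, for M2P and P2L (the X-list is the transpose of the W-list), and for M2M and L2L. We omit P2M and L2P, which add the same multiple of $N$ for every tree. In the basic model there are no W-pairs, so only P2P and M2L remain.

We measure the finest cell side by
\begin{equation}\label{rho}
\rho=r_l/b^k=2^{\tau_k-l},\qquad \tau_k=\log_2\lambda+3k/d .
\end{equation}
Note that $2^{dl}=(\lambda/\rho)^dN$. If $t\ge1$ and $\rho\le1$, the limit on the depth has no effect, and we recover the conventional single-threshold rule.

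\begin{lemma}\label{lem:reg} (regularity)
Let $0<r\le R$ and let $I$ be an interval of length $R$. Then $I$ contains at most $4\max(1,2^kR^s)$ points of $\CC_k$, and $I\cap\CC$ meets at most $16(R/r)^s$ intervals of any half-open grid of mesh $r$. In particular, level $i$ has $\mathcal{O}(2^{di})$ nonempty cells.
\end{lemma}
\begin{proof}
We may assume $R\le1$. Choose $j$ with $b^{j+1}<R\le b^j$, so that $2^{-j}<2R^s$. Then $I$ meets at most two of the intervals $x+[0,b^j]$ with $x\in\CC_j$, which gives the first bound. Let $i$ be least with $b^i\le r$. Then $2^i\le2r^{-s}$, and $I\cap\CC$ is covered by $2^{i-j+1}$ intervals of length $b^i$. Each of them meets at most two grid intervals.
\end{proof}

\section{Proof of equidistribution}\label{equi}

\begin{definition} (non-resonance)
Put $\Sigma(\xi)=\sum_{i\ge0}\|\xi b^i\|^2$. The pair $(d,\lambda)$ is \emph{non-resonant} if $\Sigma(p(1-b)2^l/\lambda)\to\infty$ as $l\to\infty$, for every integer $p\ge1$.
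\end{definition}

The \emph{discrepancy} of a finite multiset in $\mathbb{R}/\Z$ is the supremum, over all arcs, of the absolute difference between the proportion of its points in the arc and the length of the arc. It is invariant under translation.

\begin{lemma}\label{lem:disc} (positions of the clusters)
Let $(d,\lambda)$ be non-resonant and let $M>0$. The discrepancy of $\CC_j/r_l$ modulo $1$ tends to $0$ as $l\to\infty$, uniformly over all $j$ with $b^j\le Mr_l$.
\end{lemma}
\begin{proof}
Fix $p\ge1$ and put $\xi=p(1-b)/r_l$. Since $|\cos\pi x|\le\exp(-\|x\|^2)$,
\[
\Big|2^{-j}\sum_{x\in\CC_j}\exp(2\pi\mathrm{i}px/r_l)\Big|=\prod_{i<j}|\cos(\pi\xi b^i)|\le\exp\big(p^2M^2-\Sigma(\xi)\big)\longrightarrow0 .
\]
Here we used $\sum_{i\ge j}(\xi b^i)^2\le p^2M^2$. By the Erd\H{o}s--Tur\'an inequality \cite[Ch.~2]{kn74}, for every $P$ the discrepancy is at most an absolute constant times the sum of $1/P$ and the moduli of the first $P$ exponential averages. The lemma follows.
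\end{proof}

A \emph{Pisot number} is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$. The integers $2,3,4,\ldots$ are examples. We use two published results.
\begin{itemize}
\item \emph{Pisot's theorem} \cite[Theorem 2.1]{bugeaud12}. If $\theta>1$, $y\ne0$ and $\sum_{i\ge0}\|y\theta^i\|^2<\infty$, then $\theta$ is a Pisot number.
\item \emph{Baker's inequality}, in the form due to Matveev \cite{matveev00}. Let $a_1,\ldots,a_n$ be nonzero elements of a real number field, with absolute logarithmic heights $\mathrm{ht}(a_i)$. Let $e_i$ be integers with $|e_i|\le B$, where $B\ge3$. If $\Lambda=\prod a_i^{e_i}\neq1$, then
\[
\log|\Lambda-1|\ge-C\log B\,\prod_i\max(1,\mathrm{ht}(a_i)),
\]
where $C$ depends only on $n$ and the degree of the field.
\end{itemize}

In the next lemma, case (i) is Salem's argument \cite{salem43}. Case (ii) follows Stewart's method \cite{stewart80}. The passage from a run of near-integers to an element of $\mathbb{Q}(\theta)$ is also found in \cite[Lemma 3.1]{varju22}.

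\begin{lemma}\label{lem:nonres} (non-resonant pairs)
The pair $(d,\lambda)$ is non-resonant in each of these cases:
\begin{enumerate}
\item[(i)] $\theta$ is not a Pisot number, and $\lambda$ is arbitrary;
\item[(ii)] $\theta$ is a Pisot number but not an integer power of $2$, and $\lambda$ is algebraic;
\item[(iii)] $\theta$ is an integer power of $2$, and $\lambda$ is irrational.
\end{enumerate}
In particular, $(d,1)$ is non-resonant unless $d=3/m$ for an integer $m\ge2$.
\end{lemma}
\begin{proof}
Fix $p$ and put $a=p(1-b)/\lambda$. For large $l$, write $a2^l=y\theta^K$ with $1\le y<\theta$ and $K$ an integer, so that $K\asymp l$. With $x_i=y\theta^i$ we have $\Sigma(a2^l)\ge\sum_{i=0}^K\|x_i\|^2$.

(i) Suppose these sums are bounded along a subsequence. Pass to a further subsequence on which $y$ converges, say to $y_*$. Fatou's lemma gives $\sum_i\|y_*\theta^i\|^2<\infty$, which contradicts Pisot's theorem.

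(iii) Here $y$ takes only finitely many values, all irrational. If $0<\|x\|<1/(2\theta)$, then $\|\theta x\|=\theta\|x\|$. So for each of these values, $\|y\theta^i\|\ge1/(2\theta)$ for infinitely many $i$.

(ii) Let $f=\sum f_\nu X^\nu$ be the minimal polynomial of $\theta$, let $D$ be its degree, and put $\delta=1/\sum|f_\nu|$. Constants may depend on $a$ and $\theta$. We claim that, for large $l$,
\begin{equation}\label{run}
1\le j\le j'\le K/2\quad\text{and}\quad\|x_i\|<\delta\ \text{ for all } j\le i\le j'\qquad\Longrightarrow\qquad j'\le Cj\log l .
\end{equation}
Assume this, and put $M=\lceil C\log l\rceil+2$. Every interval $[M^n,M^{n+1})$ with $n\ge0$ and $M^{n+1}\le K/2$ then contains an $i$ with $\|x_i\|\ge\delta$. The number of such intervals tends to infinity, as required.

To prove (\ref{run}), we may assume $j'\ge j+D$. Let $n_i$ be an integer nearest to $x_i$. Write $f(X)=(X-\theta)\sum_{\nu<D}g_\nu X^\nu$, and define
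\[
\eta_i=\sum_{\nu<D}g_\nu n_{i+\nu}\in\Z[\theta].
\]
Then $\eta_i=f'(\theta)x_i+\mathcal{O}(1)$. If $\sigma$ is an embedding of $\mathbb{Q}(\theta)$ other than the identity, the polynomial $f(X)/(X-\sigma\theta)$ vanishes at $\theta$, so $\sigma\eta_i=\mathcal{O}(1)$. It follows that $\mathrm{ht}(\eta_j)=\mathcal{O}(j)$.

For $j\le i\le j'-D$, the number
\[
\eta_{i+1}-\theta\eta_i=\sum_\nu f_\nu n_{i+\nu}=\sum_\nu f_\nu(n_{i+\nu}-x_{i+\nu})
\]
is an integer of modulus less than $1$, so it vanishes. Thus $\eta_i/x_i$ is constant for $j\le i\le j'-D+1$, and
\begin{equation}\label{Lambda}
\Lambda:=\frac{\eta_j}{f'(\theta)x_j}=\eta_j\,\big(af'(\theta)\big)^{-1}\,2^{-l}\,\theta^{K-j}=1+\mathcal{O}(\theta^{-j'}).
\end{equation}

Suppose $\Lambda=1$. Then $a\in\mathbb{Q}(\theta)$ and $\eta_j=af'(\theta)2^l\theta^{j-K}$. If $D\ge2$, then $|\sigma\eta_j|\ge|\sigma(af'(\theta))|\,2^l$, which is impossible for large $l$. If $D=1$, then $\theta$ has an odd prime factor. Since $K-j\ge K/2$, the number $\eta_j$ is not an integer for large $l$, which is also impossible. Hence $\Lambda\ne1$.

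If $\eta_j=0$, then (\ref{Lambda}) gives $j'=\mathcal{O}(1)$. Otherwise Baker's inequality in $\mathbb{Q}(a,\theta)$ gives $\log|\Lambda-1|\ge-Cj\log l$. Comparing this with (\ref{Lambda}) proves (\ref{run}).
\end{proof}

\section{Proof of the limit law}\label{law}

We compare the cost in a given root box with the mean cost in a random one.

\begin{definition} (random box)
Given $d$, $\rho>0$ and a large $k$, choose $l$ and $\lambda\in[2,4)$ with $\lambda2^{-l}=\rho b^k$. Take $z$ uniformly distributed in $[-\lambda/2,0]^3$.
\end{definition}

This is always a root box, and $z/r_i$ is uniformly distributed modulo $\Z^3$ for every $i\ge1$.

\begin{theorem}\label{thm:law} (limit law)
For the random box, the limit $\psi(d,\rho,t)=\lim_{k\to\infty}\E\,\cost(l,t)/N$ exists and is continuous in $(d,\rho)\in(0,3)\times(0,\infty)$. The minimum
\[
\Psi(d,\tau)=\min\{\psi(d,2^{\tau+j},t):j\in\Z,\ t\in\mathcal{T}\}
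\]
is attained, and $\Psi$ is continuous and $1$-periodic in $\tau$. If $(d,\lambda)$ is a fixed non-resonant pair, then the following hold as $k\to\infty$, uniformly in the position $z$ of the root box.
\begin{enumerate}
\item[(a)] $\cost(l,t)=N(\psi(d,\rho,t)+o(1))$, for fixed $t$ and uniformly for $\rho$ in compact subsets of $(0,\infty)$.
\item[(b)] $\cost_{opt}=N(\Psi(d,\log_2\lambda+3k/d)+o(1))$.
\end{enumerate}
\end{theorem}

Adaptivity creates one difficulty. A large cell which clips only a few particles is a leaf high in the tree, and its U-list and W-list may be long. We first show that such leaves contribute little. For $1\le g<l$, let $\cost^g$ be the part of the cost which comes from nodes of level greater than $l-g$ and from pairs of two such nodes.

\begin{lemma}\label{lem:top} (upper levels)
Fix $t$, and let $(d,\rho,\lambda)$ range over a compact set. Then $0\le\cost-\cost^g\le C2^{-sg}N$, with $C$ independent of $k$, $g$ and $z$.
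\end{lemma}
\begin{proof}
A leaf either holds at most $t$ particles or has side $\rho b^k$. By Lemma~\ref{lem:reg} it holds $\mathcal{O}(1)$ particles. So every node or pair costs $\mathcal{O}(1)$, and it suffices to count those omitted.

In an omitted pair, the coarser node $A$ has a level $a\le l-g$, and the other node $B$ has a level $i\in[a,l]$. If $i=a$, there are $\mathcal{O}(1)$ choices of $B$ for each $A$. If $i>a$, then $A$ is a leaf, $B$ is disjoint from $A$, and the parent of $B$ is adjacent to $A$. In some coordinate, the projection of $B$ therefore lies within $2r_i$ of an endpoint of the projection of $A$. This leaves $\mathcal{O}(1)$ choices in that coordinate. In each of the other two coordinates, Lemma~\ref{lem:reg} leaves $\mathcal{O}(2^{s(i-a)})$ choices. After summing over $i$, the number of omitted nodes and pairs is at most
\[
C\sum_{a\le l-g}2^{3sa}\,2^{2s(l-a)}\le C'\,2^{dl-sg}=C'(\lambda/\rho)^d\,2^{-sg}N .
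\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Step 1: the lower levels split over clusters.} Fix $t$, $g$ and a compact set of pairs $(d,\rho)$. Choose $h$ so that $\gamma\theta^{h+1}>2^{g+1}\rho$ on this set, and put $R=r_{l-g}=2^g\rho b^k$. The clusters of generation $k-h$ are then more than $2R$ apart. Hence two adjacent cells of level $l-g$ never meet different clusters.

A nonempty cell with level in $(l-g,l]$ is a node exactly when its parent holds more than $t$ particles, because higher ancestors hold at least as many. Also, the two nodes of a pair counted in $\cost^g$ have adjacent ancestors at level $l-g$. Therefore
\begin{equation}\label{split}
\cost^g=\sum_{x\in X_{k-h}}F_{d,\rho}\Big(\frac{x-z}{R}\Big).
\end{equation}
Here $F_{d,\rho}(w)$ is the corresponding cost of the single configuration $w+\theta^h(2^g\rho)^{-1}X_h$, computed in the first $g$ dyadic refinements of the unit grid.

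The function $F_{d,\rho}$ is $\Z^3$-periodic and does not depend on $k$. It is bounded in terms of $g$, $h$ and the unit costs. It changes only when a particle crosses a plane of the grid of mesh $2^{-g}$. So it is constant on the boxes of a product partition of the torus with at most $2^{g+h}$ arcs in each coordinate. Define
\[
\psi_g(d,\rho,t)=8^{-h}\int_{[0,1)^3}F_{d,\rho}(w)\,dw .
\]
For given $(d,\rho)$ and almost every $w$, no particle lies on a grid plane, and then $F_{d,\rho}(w)$ is locally constant in $(d,\rho)$. By dominated convergence, $\psi_g$ is continuous.

\emph{Step 2: existence of $\psi$.} For the random box, (\ref{split}) gives $\E\,\cost^g=N\psi_g$ for all large $k$. By Lemma~\ref{lem:top}, $|\E\,\cost/N-\psi_g|\le C2^{-sg}$ for all large $k$. Hence $(\psi_g)$ is uniformly Cauchy on compact sets, and $\E\,\cost/N$ converges to its continuous limit $\psi$.

\emph{Step 3: proof of (a).} Let $\Delta$ be the discrepancy of $\CC_{k-h}/R$. The set $X_{k-h}$ is a product. So the proportion of the points $(x-z)/R$ in any box of the torus differs from the volume of that box by at most $3\Delta$. Together with (\ref{split}) and Lemma~\ref{lem:top}, this gives
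\[
|\cost/N-\psi|\le C_g\Delta+C2^{-sg}
\]
for every $z$. By Lemma~\ref{lem:disc}, $\Delta\to0$. Let $k\to\infty$ and then $g\to\infty$.

\emph{Step 4: optimization.} If $\rho\le1/2$, distinct particles lie in non-adjacent cells of level $l$. Increasing $l$ then adds at most some nodes, and does not lower the cost. So we may assume $\rho>1/4$.

Let $i\le l$ be the actual depth of the tree. There are $\mathcal{O}(2^{di})$ leaves. By the Cauchy--Schwarz inequality, the U-pairs $(A,A)$ alone give $\cost/N\ge c(r_i/b^k)^d$. If $i=0$, they give $\cost/N\ge\alpha N$. If $i\ge1$, some cell of side $2r_i$ holds more than $t$ particles, so $t\le C\max(1,(r_i/b^k)^d)$ by Lemma~\ref{lem:reg}. Since also $\cost/N\ge\alpha$, we obtain in all cases
\[
\cost/N\ge c\max\big(\rho^d,\min(t,N)\big).
\]

Both observations pass to the limit $\psi$. On the other hand, $\psi$ is bounded for $\rho\in[1,2]$ and $t=\min\mathcal{T}$, locally uniformly in $d$. Hence only $1/4<\rho\le C$ and $t\le C$ matter in the definition of $\Psi$. So $\Psi$ is locally the minimum of finitely many continuous functions. Its periodicity is clear. For large $k$ the same restriction applies to $\cost_{opt}$, and (b) follows from (a) and (\ref{rho}).
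\end{proof}

\section{The resonant dimensions}\label{res}

This section uses the basic model. We define
\[
\kappa=\min_{h=0,1,2,\ldots}\big(\alpha8^h+\beta8^{1-h}\big),\qquad
L_k=\alpha N+\sum_{j=1}^k7\cdot8^j\min\big(\beta,\alpha64^{k-j}\big).
\]
Neither depends on $d$. We have $L_k/N=\alpha+7\sum_{i<k}\min(\alpha8^i,\beta8^{-i})$. In the infinite series, choosing the first entry of the minimum for $i<h$ and the second for $i\ge h$ gives $\alpha8^h+\beta8^{1-h}$. The best choice has this form, so $L_k/N\to\kappa$.

\subsection{A sharp lower bound}

\begin{theorem}\label{thm:res} (least possible cost)
In the basic model, let $d\le3\log2/\log3\approx1.89$.
\begin{enumerate}
\item[(a)] For every root box and every $l$, we have $\cost(l,0)\ge L_k$.
\item[(b)] If $d=3/m$ with an integer $m\ge2$, then $\cost_{opt}=L_k$ in the unit box.
\item[(c)] $\Psi(d,\tau)>\kappa$ for every $\tau$.
\end{enumerate}
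\end{theorem}
\begin{proof}
The hypothesis means $b\le1/3$, that is, $\gamma\ge b$. Call an ordered pair of particles \emph{direct} if their leaves are adjacent. Any other pair lies in exactly one V-pair $(A,B)$, which we call its \emph{block}. It is found at the first level where the two cells are not adjacent.

Let $r$ be the side of $A$. The largest coordinate offset between $A$ and $B$ is two or three cells. So the distances between points of $A$ and points of $B$ all lie in $(r,3r)$, or all lie in $(2r,4r)$. In both cases they exceed $r$, and any two have ratio less than $3$.

(a) Let $P$ be a cluster of generation $j-1$, where $1\le j\le k$, and let $D$ be its diameter. It consists of eight clusters of generation $j$, its children. Each child contains one corner of the bounding cube of $P$. A \emph{corner block} is the block of a pair of distinct corners of one such cluster.

Different corner pairs have different blocks. Indeed, suppose $(v,v')$ and $(w,w')$ share a block, with $|v-v'|=D$. The diameters of clusters of different generations have ratio at least $\theta\ge3$, so the two pairs come from the same generation. Distinct corners within that generation are at least $D$ apart, because $\gamma\ge b$. Since $r<D$, we get $v=w$ and $v'=w'$.

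Now let $S\ne S'$ be children of $P$, containing the corners $v$ and $v'$. We claim that if $(v,v')$ is direct, then so is every pair in $S\times S'$. In a coordinate where $v$ and $v'$ differ, all of $P$ projects into two consecutive intervals of level $l$. In particular $D<2r_l$. In a coordinate where they agree, $S\cup S'$ projects into an interval of length at most $D/3<r_l$. This proves the claim.

Thus each of the $56\cdot8^{j-1}$ ordered pairs $(S,S')$ can be charged either $\beta$ for its corner block, or $\alpha64^{k-j}$ for its direct pairs. No operation is charged twice. The pairs $(x,x)$ add $\alpha N$, and (a) follows.

(b) Here $b=2^{-m}$. For $j\le k$, the nonempty cells of level $mj$ are the cubes $x+[0,b^j)^3$ with $x\in X_j$. No two of them are adjacent. Consider one of them with $j<k$. At the next level, its eight child clusters lie in eight mutually adjacent cells. One level further, they lie in the eight corner cells of a $4\times4\times4$ grid, which gives $56$ V-pairs. Each child then stays in a single cell down to level $m(j+1)$. Hence, for $0\le h\le k$,
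\[
\cost(m(k-h),0)=\alpha8^hN+\beta\sum_{j=1}^{k-h}7\cdot8^j .
\]
For the best $h$ this equals $L_k$.

(c) The minimum defining $\Psi$ is attained, so it suffices to show $\psi(d,\rho,0)>\kappa$ for each $\rho$. We use the random box and find blocks that were not charged in (a).

Fix $h\ge2$ with $\theta^h-1\ge3\rho$. A cluster $P$ of generation $k-h$ has diameter $D=(\theta^h-1)b^k\ge3r_l$. Its children have diameter $D'=(\theta^{h-1}-1)b^k\le D/3$. Let $v$ be the lowest corner of $P$, and consider the particles
\[
x=v+D'(1,1,1),\qquad y=v+D(1,1,1).
\]
Their distance is $D-D'\ge2r_l$, so they have a block $(A,B)$. Its side satisfies $r<D-D'$. The cells $A$ and $B$ meet no other cluster of this generation, so different clusters $P$ give different blocks.

Suppose that $(A,B)$ is the block of a corner pair $(w,w')$ of some cluster $P'$. Then $w,w'\in P$, and so $P'\subseteq P$. If $P'\ne P$, then $r<|w-w'|\le D'$, while the children of $P$ are $D-2D'\ge D'$ apart. Thus $w$ lies in the child containing $x$, and $w'$ lies in the child containing $y$. This is impossible, since $P'$ lies in a single child. Hence $P'=P$. Every corner other than $v$ is at distance at least $D-D'>r$ from $x$, so $w=v$, and $v\in A$.

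Let $r^*$ be the largest cell side less than $D$. With probability at least $\min(1,D'/r^*)\ge D'/D$, the points $v$ and $x$ lie in different cells of side $r^*$. In that event $v\notin A$, so $(A,B)$ is not a corner block. Therefore
\[
\E\,\cost\ge L_k+\beta\,8^{k-h}\,\frac{\theta^{h-1}-1}{\theta^h-1}.
\]
Divide by $N$ and let $k\to\infty$.
\end{proof}

\begin{corollary}\label{cor:jump} (exceptional dimensions)
Consider the basic model in the unit box, with $d\in(0,3)$. Then $\cost_{opt}/N-\Psi(d,3k/d)\to0$ if and only if $3/d$ is not an integer. The function $c(d)=\liminf_{k\to\infty}\cost_{opt}/N$ satisfies
\[
c(3/m)=\kappa<\liminf_{d\to3/m,\ d\ne3/m}c(d)\qquad(m=2,3,\ldots),
\]
and $c(d)>\kappa$ at every other $d\le3\log2/\log3$.
\end{corollary}
\begin{proof}
If $3/d$ is not an integer, Lemma~\ref{lem:nonres} and Theorem~\ref{thm:law} give the limit law, and so $c(d)\ge\min_\tau\Psi(d,\tau)$. This minimum is continuous in $d$. All the remaining statements follow from Theorem~\ref{thm:res}(b) and (c).
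\end{proof}

\subsection{Explicit form of the limit}

Let $E\subset\mathbb{R}$ be a finite set or the set $\CC$, and let $E_r=E+[0,r]$. Define
\begin{gather*}
c_j(r)=\tfrac1r\,\mathrm{Leb}\big(E_r\cap(E_r+jr)\big),\\
n=c_0,\qquad e=c_0+2c_1,\qquad u=c_0+2c_1+2c_2+c_3 .
\end{gather*}
For finite $E$, define also $q(r)=\sum_{x,y\in E}\min\big(1,(2-|x-y|/r)_+\big)$.

\begin{lemma}\label{lem:avg} (averages over shifts)
Shift a grid of mesh $r$, together with its parent grid, uniformly modulo $2r$. The mean number of intervals meeting $E$ is $n(r)$. Among these intervals, the mean number of ordered adjacent pairs is $e(r)$, and the mean number of ordered pairs with adjacent parents is $u(r)$. For finite $E$, the mean number of ordered pairs of points in adjacent intervals is $q(r)$.
\end{lemma}
\begin{proof}
Apart from finitely many $w$, the interval $[w-r,w)$ meets $E$ exactly when $w\in E_r$. So $c_j$ is the mean number of indices $i$ for which the intervals $i$ and $i+j$ both meet $E$. Their parents are always adjacent if $j\le2$, and never if $j\ge4$. If $j=3$, they are adjacent for one parity of $i$, which accounts for half of the mean. Finally, two points at distance $wr$ lie in adjacent intervals with probability $\min(1,(2-w)_+)$.
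\end{proof}

Let $\tilde e,\tilde u,\tilde q$ be these functions for $E=\theta^k\CC_k$, divided by $2^k$. At a fixed $r$ they do not depend on $k$ once $k$ is large, since increasing $k$ only adds distant copies. The three coordinates of the random box are independent. Hence $\psi_g$ is the expression below with the sum restricted to $i<g$, and
\begin{equation}\label{explicit}
\psi(d,\rho,0)=\alpha\,\tilde q(\rho)^3+\beta\sum_{i\ge0}\big(\tilde u(2^i\rho)^3-\tilde e(2^i\rho)^3\big).
\end{equation}

\begin{example}\label{ex:jump}\normalfont
Take $d=3/2$ and $\beta=512\alpha$. Then $b=1/4$ and $\kappa=128\alpha$. Let $h\ge1$ and $\epsilon=4^{-h}$. In units of $4^h$, the set $E$ consists of groups of $2^h$ points. Each group spans a length $1-\epsilon$, and the groups start at $0,3,12,15,\ldots$ The definitions give
\[
\begin{array}{c|ccc}
r&2^h\tilde e&2^h\tilde u&2^{-h}\tilde q\\ \hline
4^h&4-3\epsilon&6-9\epsilon/2&1\\
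2\cdot4^h&(7-4\epsilon)/2&(9-5\epsilon)/2&3/2
\end{array}
\]
At $r=16,32,64,128$, the quantity $512(\tilde u^3-\tilde e^3)$ therefore exceeds $1052$, $348$, $146$, $47$ respectively. At the same points, $\tilde q^3$ equals $64$, $216$, $512$, $1728$.

We now apply (\ref{explicit}) with $\rho$ a power of $2$, using that $\tilde q$ is nondecreasing. The ratio $\psi/\alpha$ exceeds $1052$ for $\rho\le16$, exceeds $757$ for $\rho=32$, exceeds $705$ for $\rho=64$, and is at least $1728$ for $\rho\ge128$. So $\Psi(3/2,0)>705\alpha$.

In the unit box, $\cost_{opt}/N$ tends to $128\alpha$. For every irrational $\lambda>1$ close enough to $1$, it tends instead to $\Psi(3/2,\log_2\lambda)>705\alpha$. The particles are the same, and the optimal cost is more than $5.5$ times larger.
\end{example}

\section{Super octrees of Cantor sets}\label{super}

We now consider the infinite tree of $\CC^3$, which is called a super octree in \cite{pd15}. A cell is \emph{occupied} if its interior meets $\CC^3$. At level $l$, let $N_l$ be the number of occupied cells, $U_l$ the number of ordered adjacent pairs of them, and $V_l$ the number of V-pairs. The heuristic model assigns to these the values $2^{dl}$, $3^d2^{dl}$ and $(6^d-3^d)2^{dl}$.

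In this section $n,e,u$ refer to $E=\CC$. If $j\ge1$ and $\gamma b^j\le r\le\gamma b^{j-1}$, then $E_r$ consists of $2^j$ non-overlapping intervals of length $b^j+r$. Hence
\begin{equation}\label{nr}
n(r)=2^j(1+b^j/r).
\end{equation}

\begin{lemma}\label{lem:counts} (counts on one level)
If $(d,\lambda)$ is non-resonant, then, uniformly in $z$,
\[
N_l=n(r_l)^3+o(2^{dl}),\qquad U_l=e(r_l)^3+o(2^{dl}),\qquad V_l=u(r_l)^3-e(r_l)^3+o(2^{dl}).
\]
\end{lemma}
\begin{proof}
In each coordinate, consider the three counts whose means are $n$, $e$ and $u$. Then $N_l$ and $U_l$ are the products of the first and of the second counts, and $U_l+V_l$ is the product of the third. So it suffices to show that each count is $\mathcal{O}(2^{sl})$ and differs from its mean by $o(2^{sl})$.

Let $j$ be largest with $\gamma b^{j-1}>4r_l$, so that $b^j\asymp r_l$ and $2^j\asymp2^{sl}$. Intervals with adjacent parents cannot meet different pieces $x+b^j\CC$, $x\in\CC_j$. Each count therefore has the form $\sum_{x\in\CC_j}F((x-\zeta)/(2r_l))$, where $\zeta$ is a coordinate of $z$ and $F$ is $1$-periodic. The set $b^j\CC+(0,r_l)$ has $\mathcal{O}(1)$ components and diameter $\mathcal{O}(r_l)$. So $F$ is a step function of size $\mathcal{O}(1)$ with $\mathcal{O}(1)$ steps. Now apply Lemma~\ref{lem:disc} at level $l-1$.
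\end{proof}

\begin{example}\normalfont
For the middle-third Cantor set, the proof shows that the number of occupied dyadic intervals of length $2^{-l}$ is $(1+o(1))\big(2^j+2^l(2/3)^j\big)$, where $j=\lfloor l\log2/\log3\rfloor$.
\end{example}

\subsection{Dependence on the dimension}

The normalized counts oscillate with $l$, so we average them over the levels.

\begin{theorem}\label{thm:thomae} (mean constants)
In the unit box, for each $Y\in\{N,U,V\}$, the limit
\[
\overline Y(d)=\lim_{L\to\infty}\frac1L\sum_{l=1}^L2^{-dl}Y_l
\]
exists for all $d\in(0,3)$ and is continuous at every irrational $d$. The function $\overline N$ is discontinuous at every rational $d$. The functions $\overline U$ and $\overline V$ are discontinuous at every rational $d$ that is not an integer.
\end{theorem}
\begin{proof}
Let $G$ be $n^3$, $e^3$ or $u^3-e^3$, according to $Y$. Self-similarity gives $G(br)=8G(r)$ for $4r\le\gamma$. So for small $r$ we can write $r^dG(r)=H(d,\log_br)$, where $H$ is $1$-periodic in its second argument. Locally in $(d,r)$ we have
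\begin{equation}\label{finite}
E_r=\CC_j+[0,b^j+r]\qquad\text{for a fixed large } j .
\end{equation}
This is a finite union of intervals, so $H$ is jointly continuous. Its mean is the continuous function
\[
I(d)=\int_0^1H(d,\tau)\,d\tau=\frac1{\log\theta}\int_{bR}^{R}r^{d-1}G(r)\,dr,\qquad R=\gamma b^2 .
\]

If $3/d$ is not an integer, Lemma~\ref{lem:counts} gives $2^{-dl}Y_l=H(d,ls)+o(1)$. For irrational $d$, the sequence $ls$ is equidistributed modulo $1$, so $\overline Y(d)=I(d)$. If $s$ is rational with denominator $p$, then $\overline Y(d)=p^{-1}\sum_{i<p}H(d,i/p)$. In the remaining case $d=3/m$, level $m$ consists of eight non-adjacent copies of the root. Then $Y_{l+m}=8Y_l$ for $l\ge1$, and $2^{-dl}Y_l$ is periodic. So the limit always exists.

Rationals that approach an irrational number have denominators tending to infinity, and the numbers $3/m$ do not accumulate in $(0,3)$. Convergence of Riemann sums then gives continuity at irrational $d$.

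Let $d$ be rational. The limit of $\overline Y$ at $d$ along irrationals is $I(d)$. We show that $\overline Y(d)$ is algebraic and that $I(d)$ is not.

The number $b$ is algebraic. By (\ref{finite}), on compact intervals each function $rc_j(r)$ is piecewise linear, with algebraic coefficients and breakpoints. So $G$ is piecewise of the form $\sum_{i=0}^3a_ir^{-i}$ with algebraic $a_i$. Now $\overline Y(d)$ is a finite average of numbers $2^{-dl}G(2^{-l})$, or of numbers $2^{-dl}Y_l$ if $d=3/m$. Hence it is algebraic.

Suppose that $d$ is not an integer. The antiderivatives $r^{d-i}/(d-i)$ take algebraic values at algebraic points, so $I(d)\log\theta$ is algebraic. It is also positive. Indeed $G\ge0$, and $G>0$ at $r=b^j/2$, where $c_2(r)\ge1$ because $0,b^j\in\CC$. The number $\log\theta=(3/d)\log2$ is transcendental by the Hermite--Lindemann theorem. Therefore so is $I(d)$.

Finally let $Y=N$ and $d\in\{1,2\}$. By (\ref{nr}), $G$ has a single piece on $[bR,R]$, and all its coefficients $a_i$ are positive. So $I(d)=a_d+a/\log\theta$ with $a$ positive and algebraic. This is again transcendental.
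\end{proof}

\subsection{Dependence on the position of the root box}

\begin{theorem}\label{thm:pisot} (Pisot criterion)
For $d\in(0,3)$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $\lambda>1$, the ratio $\max_zN_l/\min_zN_l$ over root boxes of side $\lambda$ tends to $1$ as $l\to\infty$.
\item[(b)] The number $\theta=2^{3/d}$ is not a Pisot number.
\end{enumerate}
If $\theta$ is a Pisot number but not an integer power of $2$, then the ratio tends to $1$ for every algebraic $\lambda>1$, and fails to do so on a dense $G_\delta$ subset of $(1,\infty)$.
\end{theorem}
\begin{proof}
The statements of convergence follow from Lemmas~\ref{lem:nonres} and~\ref{lem:counts}, since $n(r)\asymp r^{-s}$.

Let $\theta$ be a Pisot number. Choose $\eta\in\Z[\theta]$ such that $y_0=\eta/(\theta-1)$ lies in $(b/\gamma,1/\gamma)$ and is not an integer. If $\theta$ is irrational, this is possible because $\Z[\theta]$ is dense. If $\theta$ is an integer, then $\theta\ge3$ and we take $\eta=\theta$.

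Let $r=b^j/y$ with $y\in(b/\gamma,1/\gamma)$. Let $\nu(w)$ be the number of occupied intervals in the grid $r(w+\Z)$. It counts the grid points in the disjoint intervals $(x-r,x+b^j)$, $x\in\CC_j$. Integrating over these intervals gives
\[
\Big|\int_0^1\nu(w)\exp(-2\pi\mathrm{i}w)\,dw\Big|=2^j\,\frac{|\sin\pi y|}{\pi}\prod_{i=0}^{j-1}\big|\cos\big(\pi(\theta-1)y\theta^i\big)\big| .
\]
At $y=y_0$ we argue as Erd\H{o}s did in \cite{erdos39}. The trace of $\eta\theta^i$ is an integer, so $\|\eta\theta^i\|$ decays geometrically. No cosine vanishes, because an algebraic integer does not lie in $\frac12+\Z$. So the right side exceeds $c2^j$, with $c>0$ independent of $j$.

By continuity, this bound holds for all $r$ in an open interval $J_j\subset(\gamma b^j,\gamma b^{j-1})$ around $b^j/y_0$. For such $r$ we have $\max\nu-\min\nu\ge c2^j$, while $\min\nu\le n(r)\le(1+1/\gamma)2^j$. Hence $\max\nu/\min\nu\ge1+c'$ for a constant $c'>0$. Each coordinate of $z$ ranges over an interval of length $\lambda-1$, so all shifts occur once $l$ is large. Consequently the ratio in (a) does not tend to $1$ if
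\[
\lambda\in\bigcap_{M\ge1}\ \bigcup_{j\ge M}\ \bigcup_{l\ge0}2^lJ_j .
\]

If $\theta=2^m$, this set contains $2^p/y_0$ for every integer $p\ge0$, so (a) fails. Otherwise $\log\theta/\log2$ is irrational. Indeed, a relation $\theta^i=2^p$ with $i\ge1$ would give all conjugates of $\theta$ the same modulus, so that $\theta$ would be an integer, and hence a power of $2$. Each of the open unions above is therefore dense in $(1,\infty)$, and Baire's theorem completes the proof.
\end{proof}

\section{Conclusion}

For the Cantor benchmark in the unit root box, the optimal cost per particle of the adaptive FMM follows a continuous function of the dimension and of a periodic phase, at all dimensions other than $3/m$. In the basic model these dimensions are exactly the exceptions. There the cost falls to a value that does not depend on $m$, and that is the least possible for $d\le3\log2/\log3$. Weaker arithmetic effects appear in the number of occupied cells, at every rational dimension and, for suitable root boxes, at every Pisot ratio.

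This matters for the design of benchmarks. The natural choices $d=1$ and $d=3/2$ are both exceptional, and Example~\ref{ex:jump} shows that the effect can be large. A root box whose side is an algebraic irrational number is covered by all three cases of Lemma~\ref{lem:nonres}. With the side $\sqrt2$, for instance, the limit law holds for every $d\in(0,3)$ and every position of the box.

Our limits are taken at a fixed dimension, and we have not estimated their rate of convergence. The jump in the optimal cost is proved only in the basic model. We do not know whether it persists for all unit costs when the threshold is optimized as well.

\end{document}
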